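# Dense Gaussian semidefinite programs with unit trace: dimension-free convergence and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semidefinite programs with an $n\times n$ variable of unit trace and $m$ further equality constraints, whose cost and constraint matrices are independent dense Gaussian matrices. The right-hand side is fixed, with norm at most a constant fraction of the feasibility limit. We assume $n^{1/3+\delta}\le m\le c_0n^2$, where $\delta>0$ is fixed and $c_0$ is a small constant. We prove that, with high probability, a primal-dual first-order method converges linearly from a cold start at a rate independent of $m$ and $n$. Each iteration makes two passes over the data and one eigenvalue decomposition. If also $m\ge n^{0.372}$, the problem is solved to high accuracy in a number of arithmetic operations nearly linear in the size of the input. No solution is planted and no condition number is assumed.

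**Keywords:** Semidefinite programming, eigenvalue optimization, average-case complexity, error bounds, random matrices.

## 1 Introduction

Cutting surface methods solve a semidefinite program through a sequence of eigenvalue computations. Oskoorouchi and Goffin [15] used semidefinite cuts for this purpose, and Oskoorouchi and Mitchell [16] replaced each such cut by several second-order cone cuts. The main experimental finding of [16] concerns random, fully dense problems. With up to 300 variables, the method reached two or three digits in fewer than one hundred oracle calls, and it was usually faster than interior point codes. The bound proved there is proportional to $m/\varepsilon^2$ and does not account for this. It leaves open how much work a random dense semidefinite program really needs.

The worst-case theory has since advanced. Jiang, Lee, Song and Wong [13] give a fast cutting plane method with $\tilde O(m)$ oracle calls. Jiang et al. [12] give an interior point method with $\tilde O(\sqrt n)$ iterations, and [24] lowers the running time for $m=\Theta(n)$. Song and Zhang [19] obtain $\tilde O(\sqrt m)$ iterations. In all of these the iteration count grows as a power of the dimension.

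For random data, Amelunxen and Bürgisser determine the law of the optimal rank [2] and estimate a feasibility condition number [3]. Esfandiari and Hajiaghayi [8] study rank and stability for a random cost with diagonal constraints. Ding and Udell [6] study generic regularity. Kang, Jiang and Yang [14] prove local linear convergence of ADMM under strict complementarity, at a rate that depends on the instance. For random linear programs, Xiong [23] proves a polynomial iteration bound for a restarted primal-dual method. Dimension-free rates are known in statistical recovery; see Agarwal, Negahban and Wainwright [1] and Oymak, Recht and Soltanolkotabi [17]. There a structured signal is fixed before the measurements are drawn, and there are enough measurements to recover it.

This paper treats the pair

$$\min\{C\bullet X:\ \mathcal AX=b,\ I\bullet X=1,\ X\succeq0\}, \tag{1}$$

$$\max_{y\in\mathbb R^m}\ f(y):=b^Ty+\lambda_{\min}(C-\mathcal A^Ty), \tag{2}$$

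where $(\mathcal AX)_i=A_i\bullet X$. This is the problem of [16] without its linear and second-order cone blocks. We take $C,A_1,\dots,A_m$ independent and Gaussian, scaled so that their spectra fill $[-1,1]$. We fix $b$ with $\|b\|\le\beta<1$ and assume $n^{1/3+\delta}\le m\le c_0(\beta)n^2$.

Under these assumptions we prove that, with high probability, **$O(\log(1/\varepsilon))$ iterations reach accuracy $\varepsilon$, with a constant that depends only on $\beta$** (Theorem 10). The solution is computed in

$$O(mn^2\log(n/\varepsilon))+n^\omega\log^{O(1)}(n/\varepsilon)$$

arithmetic operations, where $\omega>2$ is any admissible exponent of matrix multiplication. One may take $\omega=2.372$ [22]. To our knowledge this is the first dimension-free linear rate for random semidefinite programs without a planted solution.

The algorithm is that of Chambolle and Pock [5], with steps far beyond the classical stability limit when $m\ll n^2$. The contribution is the analysis, whose main difficulty is that the solution depends on the constraints. We overcome it with a change of variables of Kac–Rice type. Celentano, Fan and Mei [4] combined the Kac–Rice formula with Gaussian comparison in a similar spirit for a smooth problem in statistics. The use of restricted smoothness follows [1, 17], and the passage from error bounds to linear convergence is a familiar one; see Fercoq [10].

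## 2 Preliminaries

Let $\mathcal M^n$ be the space of symmetric matrices with $A\bullet B=\operatorname{tr}AB$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. Eigenvalues $\lambda_j$ are in increasing order. Put

$$\mathcal X=\{X\succeq0:\operatorname{tr}X=1\},\qquad \mu=m/n,$$

and let $\Pi$ be the Euclidean projection onto $\mathcal X$. The letter $K$ denotes a constant that may change from line to line.

A *Gaussian matrix* is $G=(R+R^T)/\sqrt{8n}$, where $R$ has independent standard normal entries. Thus $\sqrt{2n}\,G$ is a standard normal vector in $\mathcal M^n$. A *Gaussian operator* with $k$ rows is a map $Y\mapsto(G_i\bullet Y)_{i\le k}$ with independent Gaussian matrices $G_i$. For an orthogonal projector $P$ of rank $j$, the usual norm estimate [21, Section 4.4] gives

$$\mathbb E\|PGP\|^3\le K(j/n)^{3/2}. \tag{3}$$

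**Lemma 1** *Fix $\eta>0$. For large $n$, with probability at least $1-n^{-11}$, a Gaussian matrix satisfies, for all $j$,*

$$(j/n)^{2/3}-n^{-2/3+\eta}\le1+\lambda_j(G)\le2(j/n)^{2/3}+n^{-2/3+\eta}.$$

**Proof.** By the rigidity theorem of Erdős, Yau and Yin [7], with this probability every $\lambda_j(G)$ is within $n^{-2/3+\eta}$ of the $j/n$ quantile of the semicircle law on $[-1,1]$. For $0\le t\le2$, that law gives $[-1,-1+t]$ a mass between $(t/2)^{3/2}$ and $t^{3/2}$. ■

For a nonempty compact set $T$ in a Euclidean space, let $w(T)=\mathbb E\max_{x\in T}\langle\gamma,x\rangle$, with $\gamma$ standard normal.

**Lemma 2** *Let $\Gamma$ have $k$ rows and independent standard normal entries, and let $T$ lie in the ball of radius $R$ about the origin. Each of the following holds with probability at least $1-e^{-18k}$:*

*(a) $\max_{x\in T}\|\Gamma x\|\le w(T)+7R\sqrt k$;*

*(b) $\min_{\|v\|=1}\max_{x\in T}v^T\Gamma x\ge w(T)-7R\sqrt k$.*

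*There is also an absolute constant $\kappa>0$ such that*

*(c) if $T$ lies on the unit sphere and $w(T)\le\kappa\sqrt k$, then $\min_{x\in T}\|\Gamma x\|\ge\kappa\sqrt k$ with probability at least $1-2e^{-18k}$.*

**Proof.** Gordon's inequalities [11] bound the expectations in (a) and (b) by $w(T)+R\sqrt k$ from above and $w(T)-R\sqrt k$ from below, respectively. Both quantities are $R$-Lipschitz in $\Gamma$, so Gaussian concentration gives (a) and (b).

For (c), put $s=e^{-20}$. A fixed unit vector has $\|\Gamma x\|\le s\sqrt k$ with probability at most $(s\sqrt e)^k$. If $\kappa$ is small, Sudakov's inequality [21, Section 7.4] gives an $(s/14)$-net of $T$ with at most $e^k$ points. Hence $\|\Gamma x\|\ge s\sqrt k$ on the net, except with probability $e^{-18k}$. Apply (a) to the differences of points of $T$ at distance at most $s/14$. This set has width at most $2w(T)$, so $\|\Gamma x\|\ge(s/2-2\kappa)\sqrt k$ on $T$. Take $\kappa\le s/6$. ■

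A polynomial $J$ of degree at most $d$ in Gaussian variables satisfies the hypercontractive inequality $\|J\|_{L^4}\le3^{d/2}\|J\|_{L^2}$ [20, Chapters 9 and 11]. Hölder's inequality gives $\|J\|_{L^2}^3\le\|J\|_{L^1}\|J\|_{L^4}^2$. Therefore

$$\|J\|_{L^2}\le3^d\|J\|_{L^1}. \tag{4}$$

Finally, let $P$ be an orthogonal projector and $X=PXP\in\mathcal X$. Define

$$\mathcal T(X,P)=\{UX+XU^T:\ U=(I-P)UP,\ \|U\|\le1\}.$$

Each $Y=UX+XU^T$ in this set is orthogonal to every symmetric matrix that commutes with $P$, including $X$. With $\Theta=U-U^T$, the curve $X(t)=e^{t\Theta}Xe^{-t\Theta}$ lies in $\mathcal X$ and has derivative $Y$ at zero. Since $\|\Theta\|\le1$, taking a commutator with $\Theta$ at most doubles the Frobenius and nuclear norms. If $\mu\|X\|_F^2\le1$, Taylor's formula therefore gives, for $t\ge0$,

$$X(t)=X+tY+R(t),\qquad \|R(t)\|_*+\sqrt\mu\|R(t)\|_F\le4t^2,\qquad \sqrt\mu\|X(t)-X\|_F\le2t. \tag{5}$$

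## 3 The primal-dual method

We call $(X^*,y^*)$ an *optimal pair* if

$$\mathcal AX^*=b\quad\text{and}\quad X^*\text{ minimizes }(C-\mathcal A^Ty^*)\bullet X\text{ over }\mathcal X. \tag{6}$$

Such a pair solves (1) and (2), with a common value $f^*$. Every maximizer of $f$ belongs to an optimal pair, because zero is a supergradient there. The optimal pairs are the saddle points of a biaffine function, so they form a convex set. Put

$$z^*=\lambda_{\min}(C-\mathcal A^Ty^*),\qquad S^*=C-\mathcal A^Ty^*-z^*I,\qquad e(X)=S^*\bullet X.$$

Then $e\ge0$ on $\mathcal X$ and $e(X^*)=0$. For $X\in\mathcal X$,

$$C\bullet X-y^T(\mathcal AX-b)=f^*+e(X)-(y-y^*)^T(\mathcal AX-b), \tag{7}$$

and $f(y)$ is the minimum of this expression over $\mathcal X$.

**Algorithm 1** *Let $\tau>0$ be given. Set $X^0=I/n$, $y^0=0$ and $k=0$.*

**Step 1.** *Form the query point $\bar y^k=y^k-\tau(\mathcal AX^k-b)$.*

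**Step 2.** *Compute $X^{k+1}=\Pi\big(X^k-\mu^{-1}(C-\mathcal A^T\bar y^k)\big)$.*

**Step 3.** *Set $y^{k+1}=y^k-\tau(\mathcal AX^{k+1}-b)$, increase $k$ by one, and return to Step 1.*

To evaluate $\Pi$, one diagonalizes its argument and projects the eigenvalues onto the unit simplex. Step 2 thus selects the lowest eigenvectors of $C-\mathcal A^T\bar y^k-\mu X^k$ and weights them. In the language of [16], it generates a semidefinite cut and aggregates it into one linear cut. There is no master problem.

The classical analysis [5] requires $\tau\|\mathcal A\|^2<\mu$. For Gaussian data $\|\mathcal A\|^2/\mu$ is of order $n^2/m$. We will nevertheless take $\tau$ constant.

## 4 Convergence analysis

This section is deterministic. We define a condition number and show that it controls Algorithm 1. Write

$$E(X)=e(X)+\mu\|X-X^*\|_F^2.$$

**Definition 3** *Let $L\ge1$. The data $(C,\mathcal A,b)$ are $L$-regular if there is an optimal pair with the following properties.*

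*(R0) $\|y^*\|^2+E(I/n)\le L$.*

*(R1) $\|\mathcal A(X-X')\|^2\le L\big(\mu\|X-X'\|_F^2+e(X)+e(X')\big)$ for all $X,X'\in\mathcal X$.*

*(R2) $\mu\|X-X^*\|_F^2\le L\big(\|\mathcal AX-b\|^2+e(X)\big)$ for all $X\in\mathcal X$.*

*(R3) For every unit $v\in\mathbb R^m$ and $0\le t\le1/L$, some $X\in\mathcal X$ has $v^T(\mathcal AX-b)\ge t$ and $E(X)\le Lt^2$.*

By (7) and (R2), every feasible $X$ satisfies $\mu\|X-X^*\|_F^2\le L(C\bullet X-f^*)$. By (7) and (R3), $f(y)\le f^*-\|y-y^*\|^2/(4L)$ whenever $\|y-y^*\|\le2$. In particular, both solutions are unique.

**Theorem 4** *Suppose the data are $L$-regular and $\tau=1/(2L)$. Then $V_k=E(X^k)+\|y^k-y^*\|^2/\tau$ satisfies*

$$V_k\le2L^2\left(1-\frac1{1000L^5}\right)^k\qquad(k\ge0).$$

**Proof.** Write $h_k=y^k-y^*$, $\rho_k=\mathcal AX^k-b$ and $e_k=e(X^k)$. Fix $k$, and put $\Delta=X^{k+1}-X^k$ and $\bar h=h_k-\tau\rho_k$. The projection in Step 2 gives, for all $X\in\mathcal X$,

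$$e(X)-e_{k+1}-\bar h^T\mathcal A(X-X^{k+1})+\mu\,\Delta\bullet(X-X^{k+1})\ge0. \tag{8}$$

Since $h_{k+1}=h_k-\tau\rho_{k+1}$,

$$2\bar h^T\rho_{k+1}=\tau^{-1}(\|h_k\|^2-\|h_{k+1}\|^2)+\tau\|\mathcal A\Delta\|^2-\tau\|\rho_k\|^2.$$

Taking $X=X^*$ in (8) therefore yields

$$V_k-V_{k+1}\ge e_k+e_{k+1}+\mu\|\Delta\|_F^2+\tau\|\rho_k\|^2-\tau\|\mathcal A\Delta\|^2.$$

By (R1) and $\tau L=1/2$,

$$V_k-V_{k+1}\ge d/2,\qquad d:=e_k+e_{k+1}+\mu\|\Delta\|_F^2+\|\rho_k\|^2/L. \tag{9}$$

With (R0), this shows that $V_k\le V_0\le2L^2$.

It remains to prove $V_k\le500L^5d$. We have $\|\rho_k\|\le\sqrt{Ld}$, and (R1) gives $\|\rho_{k+1}\|\le2\sqrt{Ld}$. By (R2), $\mu\|X^k-X^*\|_F^2\le L^2d$, and so $\sqrt\mu\|X^{k+1}-X^*\|_F\le2L\sqrt d$. Insert in (8) the matrix supplied by (R3) for a unit vector $v$ with $\bar h=\|\bar h\|v$. For $0\le t\le1/L$ this gives

$$(t-2\sqrt{Ld})\|\bar h\|\le Lt^2+\sqrt d\,(\sqrt L\,t+2L\sqrt d).$$

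If $0<3\sqrt{Ld}\le1/L$, take $t=3\sqrt{Ld}$ to obtain $\|\bar h\|\le14L^{3/2}\sqrt d$. If $d=0$, letting $t\downarrow0$ gives the same bound. In both cases $\|h_k\|\le15L^{3/2}\sqrt d$, so $V_k\le452L^4d$. In the remaining case $d>1/(9L^3)$, and $V_k\le2L^2\le18L^5d$. ■

## 5 Application: dense Gaussian problems

We now show that Gaussian data are $L$-regular with $L$ independent of the dimensions.

**Assumption 1** *The matrices $C,A_1,\dots,A_m$ are independent Gaussian matrices. The vector $b$ is fixed and $\|b\|\le\beta$, where $0<\beta<1$.*

The limit 1 cannot be raised. Feasibility of (1) implies $\|b\|^2\le\lambda_{\max}(\mathcal A^Tb)$, and by Lemma 1 the right side is at most $(1+o(1))\|b\|$ with high probability.

**Assumption 2** *We have $n^{1/3+\delta}\le m\le c_0n^2$. Here $\delta>0$ is fixed, $c_0=c_0(\beta)>0$ is sufficiently small, and $n\ge n_0(\beta,\delta)$.*

Define $g=(m/n^2)^{2/5}$ and $r=ng^{3/2}$. Then

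$$g=(r/n)^{2/3}\ge n^{-2/3+2\delta/5},\qquad r\ge1,\qquad \mu=rg,\qquad r^2=\sqrt g\,m. \tag{10}$$

From here on, constants depend at most on $\beta$, and never on $c_0$. We may therefore make $g$ smaller than any of them by decreasing $c_0$.

### 5.1 Two estimates for Gaussian operators

Fix an ordered orthonormal basis of $\mathbb R^n$ and an integer $1\le p\le n/2$. Let $n_l=\min(2^lp,n)$ for $l=0,\dots,\ell$, where $\ell$ is the first index with $n_\ell=n$. Let $P_l$ project onto the first $n_l$ basis vectors, and put $P=P_0$. Define a seminorm $N$ by

$$N(Y)^2=\sum_{l=1}^{\ell}(n_l/n)^{2/3}\|Y_l\|_*^2,\qquad Y_l=P_lYP_l-P_{l-1}YP_{l-1}.$$

It vanishes when $Y=PYP$, and $N(Y)\le K\|Y\|_*$.

Suppose that $S\succeq0$ is diagonal in this basis, with $j$th entry at least $\frac18(j/n)^{2/3}$ for $j>p$. Then

$$N(X)^2\le64\,S\bullet X\qquad(X\in\mathcal X). \tag{11}$$

Indeed, with $F_l=P_l-P_{l-1}$ we have $X_l=F_lXP_l+P_{l-1}XF_l$. Factoring $X=X^{1/2}X^{1/2}$ gives $\|X_l\|_*^2\le4F_l\bullet X$. The indices in this block exceed $n_l/2$, so the corresponding entries of $S$ are at least $(n_l/n)^{2/3}/16$.

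In the next two lemmas, $c_1\le1$, $c_2$ and $K$ are positive absolute constants.

**Lemma 5** *Let $p^2\le c_1m$, and let $\mathcal B$ be a Gaussian operator with $k$ rows, where $m/2\le k\le m$. With probability at least $1-e^{-8m}$, every $Y\in\mathcal M^n$ satisfies*

$$\|\mathcal BY\|\le K\big(\sqrt\mu\|Y\|_F+N(Y)\big), \tag{12}$$

$$\sqrt\mu\|Y\|_F\le K\big(\|\mathcal BY\|+N(Y)\big). \tag{13}$$

**Proof.** We have $Y=PYP+\sum_lY_l$ and $Y_l=P_lY_lP_l$. By the Cauchy–Schwarz inequality,

$$|G\bullet Y|\le\|PGP\|_F\|Y\|_F+\Xi\,N(Y),\qquad \Xi^2=\sum_l(n/n_l)^{2/3}\|P_lGP_l\|^2.$$

For a Gaussian matrix $G$, (3) gives $\mathbb E\,\Xi^2\le K\sum_l(n_l/n)^{1/3}\le K$. Hence the set $T_t=\{Y:\|Y\|_F\le1,\ N(Y)\le t\sqrt\mu\}$ has

$$w(T_t)\le p+Kt\sqrt m.$$

Lemma 2(a), applied to $\Gamma=\sqrt{2n}\,\mathcal B$ and $T_1$, gives (12) by homogeneity.

Now choose the constants $t$ and $c_1$ so small that $w(T_t)\le\kappa\sqrt{m/2}$, and apply Lemma 2(c) to the unit vectors in $T_t$. Every $Y$ with $\|Y\|_F=1$ then has either $N(Y)>t\sqrt\mu$ or $\|\mathcal BY\|\ge\kappa\sqrt\mu/2$. This is (13). The failure probability is at most $3e^{-9m}\le e^{-8m}$. ■

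**Lemma 6** *Let $X=PXP\in\mathcal X$ satisfy $\mu\|X\|_F^2\le c_1$, and let $\mathcal B$ be a Gaussian operator with $m$ rows. With probability at least $1-e^{-8m}$,*

$$\max_{Y\in\mathcal T(X,P)}v^T\mathcal BY\ge c_2\|v\|\qquad\text{for all }v\in\mathbb R^m. \tag{14}$$

**Proof.** For a Gaussian matrix $G$, put $F=(I-P)GP$ and $a=\operatorname{tr}(F^TFX)$. Then $\mathbb Ea=(n-p)/(4n)\ge1/8$ and $a\le\|F\|^2$. The choice $U=F/\|F\|$ gives $G\bullet(UX+XU^T)=2a/\|F\|$. By the Cauchy–Schwarz inequality and (3),

$$\mathbb E\frac a{\|F\|}\ge\frac{(\mathbb Ea)^2}{\mathbb E\|F\|^3}\ge c_2$$

for an absolute $c_2>0$. Thus $\mathcal T(X,P)$ has width at least $2c_2\sqrt{2n}$, and its radius is at most $2\|X\|_F$. For all unit $v$, Lemma 2(b) bounds the maximum in (14) below by $2c_2-10\sqrt\mu\|X\|_F$. Decrease $c_1$ if necessary. ■

### 5.2 Location of the solution

These lemmas require a basis that is independent of the operator. We first apply them at the maximizer of the deterministic approximation $b^Ty-\sqrt{1+\|y\|^2}$ to $f$.

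**Lemma 7** *Under Assumptions 1 and 2, there is a constant $K_0\ge1$ for which the following holds with probability at least $1-n^{-11}-2e^{-8m}$. For all $Y\in\mathcal M^n$,*

$$|C\bullet Y|+\|\mathcal AY\|\le K\big(\|Y\|_*+\sqrt\mu\|Y\|_F\big). \tag{15}$$

*An optimal pair exists, and every optimal pair satisfies*

$$\|y^*\|+|z^*|\le K,\qquad \mu\|X^*\|_F^2\le Kg,\qquad \Big\|b+\frac{z^*y^*}{1+\|y^*\|^2}\Big\|\le K\sqrt g, \tag{16}$$

$$\lambda_j(S^*)\ge\tfrac18(j/n)^{2/3}\qquad\text{for }j>K_0r. \tag{17}$$

**Proof.** Put $\nu=\sqrt{1-\|b\|^2}$ and $\tilde y=b/\nu$. The vector $u=(\nu;b)\in\mathbb R^{m+1}$ has unit length. Decompose

$$(C\bullet Y;\,-\mathcal AY)=(W\bullet Y)\,u+\mathcal HY,\qquad \mathcal HY\perp u.$$

Here $W=\nu C-\mathcal A^Tb$ is a Gaussian matrix, and $\mathcal H$ is an independent Gaussian operator into $u^\perp\cong\mathbb R^m$. Let $D=(1+g)I+W$. By Lemma 1 and (10), we may assume

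$$(j/n)^{2/3}\le\lambda_j(D)\le2(j/n)^{2/3}+2g\qquad\text{for all }j.$$

Condition on $W$. Use an ordered eigenbasis of $D$, the integer $p=\lceil r\rceil$, and $\bar X=P/p$. Then $\mu\|\bar X\|_F^2\le g$ and $D\bullet\bar X\le6g$. By (10), Lemmas 5 and 6 apply to $\mathcal H$, and we assume their conclusions. Inequality (15) follows from (12) and $\|W\|\le2$. By (11), every $X\in\mathcal X$ satisfies

$$\|\mathcal HX\|\le K\big(\sqrt\mu\|X\|_F+\sqrt{D\bullet X}\big),\qquad \sqrt\mu\|X\|_F\le K\big(\|\mathcal HX\|+\sqrt{D\bullet X}\big). \tag{18}$$

*The dual solution.* For $y\in\mathbb R^m$, write $(1;y)=\alpha u+h$ with $h\perp u$. Then

$$\alpha=\nu+b^Ty=\nu^{-1}+b^T(y-\tilde y),\qquad \|h\|\ge\nu\|y-\tilde y\|.$$

Since $C-\mathcal A^Ty=\alpha W+\mathcal H^Th$,

$$f(y)+\nu=-\alpha g+\min_{X\in\mathcal X}\big(\alpha D\bullet X+h^T\mathcal HX\big). \tag{19}$$

Apply (14) with $v=-h$, and let $\bar X(t)$ be the corresponding curve (5). By (12),

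$$h^T\mathcal H\bar X(t)\le\|h\|\big(K\sqrt g-c_2t+Kt^2\big),\qquad D\bullet\bar X(t)\le6g+Kt^2.$$

Take $t$ to be a sufficiently large constant multiple of $\sqrt g$. For small $g$, the factor multiplying $\|h\|$ is at most $-\sqrt g$. Since $|\alpha|\le(1+\|h\|)/\nu$, we obtain

$$f(y)+\nu\le K|\alpha|g-\sqrt g\,\|h\|\le Kg-\tfrac12\sqrt g\,\|h\|.$$

At $y=\tilde y$, (19) gives $f(\tilde y)+\nu\ge-g/\nu$. Hence $f$ attains its maximum, and every maximizer satisfies

$$\|h^*\|+\|y^*-\tilde y\|\le K\sqrt g,\qquad |f^*+\nu|\le Kg. \tag{20}$$

It follows that $|\alpha^*-\nu^{-1}|\le K\sqrt g$, so $\alpha^*\ge1/2$. Also $|z^*+\alpha^*|=|f^*+\nu|\le Kg$. This gives the first bound in (16). The third follows because $b+zy/(1+\|y\|^2)$ vanishes at $(y,z)=(\tilde y,-1/\nu)$ and is $K$-Lipschitz near that point.

*The primal solution.* We have

$$(C\bullet X^*;-\mathcal AX^*)=(f^*;-b)=-u+(f^*+\nu;0).$$

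By (20), $\|\mathcal HX^*\|\le Kg$ and $D\bullet X^*\le Kg$. The second inequality in (18) now gives $\mu\|X^*\|_F^2\le Kg$.

*The slack matrix.* We have $S^*=\alpha^*D+\mathcal H^Th^*+\xi I$ with $|\xi|\le Kg$. For $j\ge r$, let $X$ be $1/j$ times the projector onto $j$ lowest eigenvectors of $S^*$. Then $\mu\|X\|_F^2\le g$, so (18) and (20) give

$$\lambda_j(S^*)\ge S^*\bullet X\ge\tfrac12D\bullet X-K\sqrt{g\,D\bullet X}-Kg\ge\tfrac14D\bullet X-Kg.$$

By Ky Fan's principle, $D\bullet X\ge j^{-1}\sum_{i\le j}(i/n)^{2/3}\ge\frac35(j/n)^{2/3}$. Since $g=(r/n)^{2/3}$, (17) follows for large $K_0$. ■

### 5.3 Conditioning on the solution

Estimates centered at $\tilde y$ carry an additive error of order $g$. Convergence to arbitrary accuracy needs estimates centered at the optimal pair itself. The next lemma allows this, at the price of a factor exponential in $m$.

For $(Z,y)\in\mathcal M^n\times\mathbb R^m$, put

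$$X=\Pi(Z),\qquad M=X-Z,\qquad \Sigma=(I+yy^T)^{-1/2}.$$

By the characterization of the projection, optimal pairs correspond bijectively to the solutions of

$$\Phi_{\mathcal A}(Z,y):=(\mathcal A^Ty+M,\ \mathcal AX)=(C,b),$$

through $Z=X^*-(C-\mathcal A^Ty^*)$ and $y=y^*$. This is the usual normal-map form of (6). Given $(Z,y)$, define an operator $\mathcal B$ by

$$\mathcal AY=\Sigma\,\mathcal BY-\frac{M\bullet Y}{1+\|y\|^2}\,y. \tag{21}$$

Write $X^\perp$ for the orthogonal complement of $X$ in $\mathcal M^n$.

**Lemma 8** *Let the matrices be as in Assumption 1, and let $b$ be independent of them and have a density. For each $(Z,y,q)$ with $q\in\mathbb R^m$, let $\mathcal F(Z,y,q)$ be a set of linear maps $X^\perp\to\mathbb R^m$, the family being jointly Borel. Suppose that the restriction of a Gaussian operator belongs to each such set with probability at most $e^{-7m}$. Then the probability that some optimal pair has*

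$$\mathcal B|_{X^\perp}\in\mathcal F(Z,y,\mathcal BX) \tag{22}$$

*is at most $e^{-m}$.*

**Proof.** The map $\Phi_{\mathcal A}$ is Lipschitz. For almost every $Z$, the derivative $\Omega$ of $\Pi$ exists, and the Jacobian determinant of $\Phi_{\mathcal A}$ is

$$J=\det\begin{pmatrix}\Omega-I&\mathcal A^T\\ \mathcal A\Omega&0\end{pmatrix}.$$

All entries that involve $\mathcal A$ lie in the last $m$ rows or the last $m$ columns. Thus $J$ is a polynomial of degree at most $2m$ in $\mathcal A$.

Let $\psi$ and $\varphi$ be the densities of $C$ and $b$. For a Borel function $\chi(Z,y,\mathcal A)\ge0$, the area formula [9, Section 3.3] and Tonelli's theorem give

$$\mathbb E\sum_{(Z,y):\,\Phi_{\mathcal A}(Z,y)=(C,b)}\chi=\int\mathbb E_{\mathcal A}\big[\chi\,\psi(\mathcal A^Ty+M)\,\varphi(\mathcal AX)\,|J|\big]\,dZ\,dy. \tag{23}$$

The area formula also shows that, for fixed $\mathcal A$, almost every $(C,b)$ has at most countably many preimages. The preimage is convex, being an affine image of the set of optimal pairs. It therefore has at most one point. Consequently (23) is at most 1 when $\chi=1$.

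Fix $(Z,y)$. Weight the law of $\mathcal A$ by $\psi(\mathcal A^Ty+M)$ and normalize. In an orthonormal basis of $\mathcal M^n$, the columns $a_i\in\mathbb R^m$ of $\mathcal A$ remain independent, with densities proportional to

$$\exp\big(-n\|a_i\|^2-n(a_i^Ty+M_i)^2\big).$$

Thus $a_i$ is normal with mean $-M_iy/(1+\|y\|^2)$ and covariance $\Sigma^2/(2n)$. In other words, under the weighted law $\mathcal B$ is a Gaussian operator.

Now condition on $q=\mathcal BX$. This fixes $\varphi(\mathcal AX)$ and leaves $\mathcal B|_{X^\perp}$ Gaussian. Let $\chi$ be the indicator of (22). By the Cauchy–Schwarz inequality and (4),

$$\mathbb E\big[\chi|J|\ \big|\ q\big]\le e^{-7m/2}\,9^m\,\mathbb E\big[|J|\ \big|\ q\big]\le e^{-m}\,\mathbb E\big[|J|\ \big|\ q\big].$$

Integrating, we find that (23) is at most $e^{-m}$ times its value for $\chi=1$. ■

### 5.4 Regularity and complexity

**Theorem 9** *There is $L=L(\beta)$ such that, under Assumptions 1 and 2, the data are $L$-regular with probability at least $1-2n^{-11}$.*

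**Proof.** Suppose first that $b$ is independent of the matrices and has a density supported in $\{\|b\|\le\beta\}$. Lemma 7 holds conditionally on $b$. Let $p=\lceil K_0r\rceil$. By (10),

$$p\le n/2,\qquad p^2\le c_1m,\qquad pg\le K\mu.$$

For each $Z$, choose in a Borel way an eigenbasis of $M$, ordered by increasing eigenvalue. Together with $p$ it defines $P$ and $N$. Given also $y$ and $q$, let $Q$ be the orthogonal projector onto $\{y,q\}^\perp\subset\mathbb R^m$. Its rank is at least $m-2$.

If $X=PXP$ and $\mu\|X\|_F^2\le c_1$, let $\mathcal F(Z,y,q)$ consist of the maps $\mathcal B|_{X^\perp}$ for which one of the following fails:

- inequality (12), for all $Y\in X^\perp$;
- inequality (13) with $Q\mathcal B$ in place of $\mathcal B$, for all $Y\in X^\perp$;
- inequality (14), which involves only $\mathcal T(X,P)\subset X^\perp$.

Otherwise let $\mathcal F(Z,y,q)$ be empty. By Lemmas 5 and 6, each of these sets has Gaussian probability at most $3e^{-8m}\le e^{-7m}$.

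Discard the exceptional events of Lemmas 7 and 8, and fix an optimal pair. There $M=S^*+z^*I$. By (17) and $S^*\bullet X^*=0$, we have $X^*=PX^*P$. By (16), $\mu\|X^*\|_F^2\le c_1$. Hence all three listed properties hold at this pair. Moreover (11) holds with $S=S^*$, and (16) and (21) give $\|q\|\le K\sqrt g$ for $q=\mathcal BX^*$. Finally, (15) and (16) give

$$|S^*\bullet Y|\le K\big(\|Y\|_*+\sqrt\mu\|Y\|_F\big). \tag{24}$$

*Property (R0).* This follows from (16), (24) and $\mu\|I/n\|_F^2=m/n^2\le1$.

*Property (R1).* Let $Y=X-X'$ and $s=e(X)+e(X')$. If $s\ge1$, use (15) and $\|Y\|_*\le2$. Suppose $s<1$, and write $Y=aX^*+Y^\perp$ with $Y^\perp\perp X^*$. The matrix $X^*$ has unit trace and rank at most $p$, so $|a|\le\sqrt p\,\|Y\|_F$. Also $N(Y^\perp)=N(Y)\le K\sqrt s$ by (11). Therefore

$$\|\mathcal BY\|\le|a|\,\|q\|+\|\mathcal BY^\perp\|\le K\big(\sqrt\mu\|Y\|_F+\sqrt s\big).$$

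Since $Y$ is traceless, $|M\bullet Y|\le s\le\sqrt s$. Now (21) gives (R1).

*Property (R2).* Let $Y=X-X^*=aX^*+Y^\perp$. Because $Qy^*=Qq=0$ and $Q\Sigma=Q$, equation (21) gives $Q\mathcal BY^\perp=Q\mathcal AY$. By (13) and (11),

$$\sqrt\mu\|Y^\perp\|_F\le K\big(\|\mathcal AY\|+\sqrt{e(X)}\big).$$

To bound $a$, use $a=P\bullet Y-P\bullet Y^\perp$. By (17), $\lambda_{p+1}(S^*)\ge g/8$, so

$$|P\bullet Y|=(I-P)\bullet X\le\min\{1,\,8e(X)/g\}\le\sqrt{8e(X)/g}.$$

Also $|P\bullet Y^\perp|\le\sqrt p\,\|Y^\perp\|_F$. Using (16),

$$\sqrt\mu\|aX^*\|_F\le K\sqrt g\,|a|\le K\big(\sqrt{e(X)}+\sqrt\mu\|Y^\perp\|_F\big).$$

The bounds on the two components of $Y$ prove (R2).

*Property (R3).* For $Y\in\mathcal T(X^*,P)$ we have $M\bullet Y=0$, so $\mathcal AY=\Sigma\mathcal BY$. Given a unit vector $v$, apply (14) to $\Sigma v$. Since $\|y^*\|\le K$, this gives $Y$ with $v^T\mathcal AY\ge c_3$, for a constant $c_3>0$. Along the corresponding curve (5), inequalities (15) and (24) give

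$$v^T(\mathcal AX^*(s)-b)\ge c_3s-Ks^2,\qquad E(X^*(s))\le Ks^2.$$

Take $s=2t/c_3$. This proves (R3) for sufficiently large $L$.

The total failure probability is at most $n^{-11}+2e^{-8m}+e^{-m}\le2n^{-11}$.

It remains to treat a fixed $b$. The set of $L$-regular data is closed. Indeed, (R0) confines the optimal pairs to a compact set, conditions (6) and (R0)–(R2) pass to limits, and (R3) does so by compactness of $\mathcal X$. Let $b_j$ be independent of the matrices and uniform on $\{b':\|b'\|\le\beta,\ \|b'-b\|\le1/j\}$. By Fatou's lemma, with probability at least $1-2n^{-11}$ the data $(C,\mathcal A,b_j)$ are $L$-regular for infinitely many $j$. Then so is $(C,\mathcal A,b)$. ■

We can now prove the main result.

**Theorem 10** *For each $\beta\in(0,1)$ there are positive constants $c_0,\tau,\theta,K$, depending only on $\beta$, such that under Assumptions 1 and 2 the following holds with probability at least $1-n^{-10}$.*

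*(a) Problems (1) and (2) have unique solutions $X^*$ and $y^*$. For every $k\ge0$, Algorithm 1 satisfies*

$$\sqrt{m/n}\,\|X^k-X^*\|_F+\|y^k-y^*\|+\|\mathcal AX^k-b\|+|C\bullet X^k-f^*|\le Ke^{-\theta k}.$$

*(b) For every $\varepsilon\in(0,1)$, a matrix $X\in\mathcal X$ and a vector $y$ with*

$$\|X-X^*\|_F+\|y-y^*\|+\|\mathcal AX-b\|+|C\bullet X-f^*|+|f(y)-f^*|\le\varepsilon$$

*can be computed in $O(mn^2\log(n/\varepsilon))+n^\omega\log^{O(1)}(n/\varepsilon)$ arithmetic operations.*

**Proof.** Apply Theorems 9 and 4. By (R1), $\|\mathcal AX^k-b\|^2\le LV_k$. By (7), $C\bullet X^k-f^*=e(X^k)+(y^*)^T(\mathcal AX^k-b)$. This proves (a).

For (b), we may assume $\|C\|_F^2+\sum_i\|A_i\|_F^2\le n^4$, which fails with exponentially small probability. All the quantities in (b) are then Lipschitz in $(X,y)$ with constant $n^{O(1)}$. Thus $T=O(\log(n/\varepsilon))$ exact iterations give error at most $\varepsilon/2$. Apart from the projection, an iteration costs $O(mn^2)$ operations.

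Since $\Pi$ is nonexpansive, the iteration map is also Lipschitz with constant $n^{O(1)}$. An error $\zeta$ in each projection therefore changes the final iterate by at most $\zeta n^{O(T)}$. It suffices to take $\log(1/\zeta)=O(\log^2(n/\varepsilon))$, and the matrices to be projected then have norm $n^{O(1)}$.

For such a matrix $Z$, the algorithm of Sobczyk [18] computes $U$ and a diagonal $\Lambda$ with $\|U^TU-I\|\le\zeta'$ and $\|Z-U\Lambda U^T\|\le\zeta'$. It uses $n^\omega\log^{O(1)}(n/\zeta')$ operations in the real RAM model. Project the diagonal of $\Lambda$ onto the simplex to obtain $\Lambda'$, and divide $U\Lambda'U^T$ by its trace. The result lies in $\mathcal X$ and is within $\zeta'n^{O(1)}$ of $\Pi(Z)$. Take $\zeta'=\zeta n^{-O(1)}$. ■

The input contains $\Theta(mn^2)$ numbers. Within the range of Assumption 2, the bound in (b) is therefore nearly linear whenever $m\ge n^{\omega-2}$, and in particular for $m\ge n^{0.372}$. For $m\ge n$, ordinary matrix multiplication suffices.

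## 6 Conclusions

For dense Gaussian problems with unit trace, $\|b\|\le\beta<1$ and $n^{1/3+\delta}\le m\le c_0n^2$, the number of iterations per digit of accuracy is bounded independently of the dimensions. Two inequalities explain this. The nearly singular subspace of the optimal slack has dimension $O(r)$, and $r^2\ll m$, so the constraints determine the primal matrix on that subspace with a wide margin. Rotations of the primal matrix supply about $nr\gg m$ directions, so they determine the dual vector with a wide margin too.

The result concerns Algorithm 1, and it does not bound the iterations of the analytic center method of [16]. The constraint $\|y\|\le1$ used there is inactive when $\beta<1/\sqrt2$ and $c_0$ is small, by (20). The additional linear inequalities in those experiments are not covered. The constants have not been optimized. We leave open the cases of side constraints, non-Gaussian entries, and values of $m$ up to the feasibility threshold.

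## References

[1] A. Agarwal, S. Negahban and M. J. Wainwright, *Fast global convergence of gradient methods for high-dimensional statistical recovery*, Annals of Statistics, 40 (2012).

[2] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Mathematical Programming, 149 (2015).

[3] D. Amelunxen and P. Bürgisser, *Probabilistic analysis of the Grassmann condition number*, Foundations of Computational Mathematics, 15 (2015).

[4] M. Celentano, Z. Fan and S. Mei, *Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization*, Annals of Statistics, 51 (2023).

[5] A. Chambolle and T. Pock, *A first-order primal-dual algorithm for convex problems with applications to imaging*, Journal of Mathematical Imaging and Vision, 40 (2011).

[6] L. Ding and M. Udell, *On the simplicity and conditioning of low rank semidefinite programs*, arXiv:2002.10673.

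[7] L. Erdős, H.-T. Yau and J. Yin, *Rigidity of eigenvalues of generalized Wigner matrices*, Advances in Mathematics, 229 (2012).

[8] H. Esfandiari and M. Hajiaghayi, *Optimal rank and stability of random semidefinite programs*, arXiv:2612.48601.

[9] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[10] O. Fercoq, *Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient*, Open Journal of Mathematical Optimization, 4 (2023).

[11] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics, 50 (1985).

[12] H. Jiang, T. Kathuria, Y. T. Lee, S. Padmanabhan and Z. Song, *A faster interior point method for semidefinite programming*, FOCS 2020, arXiv:2009.10217.

[13] H. Jiang, Y. T. Lee, Z. Song and S. C.-W. Wong, *An improved cutting plane method for convex optimization, convex-concave games, and its applications*, STOC 2020.

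[14] S. Kang, X. Jiang and H. Yang, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, preprint, 2025.

[15] M. R. Oskoorouchi and J.-L. Goffin, *A matrix generation approach for eigenvalue optimization*, Mathematical Programming, 109 (2007).

[16] M. R. Oskoorouchi and J. E. Mitchell, *A second-order cone cutting surface method: complexity and application*, manuscript, August 2006.

[17] S. Oymak, B. Recht and M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*, IEEE Transactions on Information Theory, 64 (2018).

[18] A. Sobczyk, *Deterministic complexity analysis of Hermitian eigenproblems*, ICALP 2025.

[19] Z. Song and R. Zhang, *A matrix Lee–Sidford barrier and faster semidefinite programming*, arXiv:2611.30757.

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

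[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou, *New bounds for matrix multiplication: from alpha to omega*, SODA 2024.

[23] Z. Xiong, *High-probability polynomial-time complexity of restarted PDHG for linear programming*, preprint, 2025.

[24] *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657.
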